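\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lg}{L_{\mathrm{general}}}
\newcommand{\Rg}{R_{\mathrm{general}}}
\newcommand{\LS}{L_{\mathrm{S}}}
\newcommand{\RS}{R_{\mathrm{S}}}

\title{A Short Proof of Consistency for Multi-Class Learning to Help}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device whose classifier cannot be retrained can still be improved by sending some of its inputs to a server. In the Learning to Help (L2H) model, one trains both the server classifier and a rejector that selects those inputs. Wu, Li, Dong, Sathyavageeswaran and Sarwate introduced a stage-switching surrogate loss for this task, and their main theorem states that its minimizers are Bayes optimal. In this work, we derive that theorem from one elementary inequality: when a softmax selects a suboptimal action, moving a little probability from that action to an optimal one lowers the loss. The inequality applies to the server and the rejector alike, whatever the sign of the deferral weight. The proof uses no convexity, computes no minimizer, and quotes no earlier consistency result. It covers both joint minimizers, which appear in the original statement, and stagewise minimizers with possibly infinite scores, which appear in the original proof.
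\end{abstract}

\section{Introduction}\label{sec:intro}

A small model installed on a device is often frozen after deployment. A remote server can answer the inputs that this model handles badly, but every request has a price. Learning to Help (L2H) asks for a server classifier and a \emph{rejector}, which decides when to call the server, that together minimize the cost of errors and requests.

That cost is discontinuous, so \citet{wu2025} train with a surrogate: a cross-entropy for the server plus a weighted cross-entropy for the rejector. Their main result (their Theorem~3.2) is that the surrogate is \emph{consistent}, meaning that its minimizers also minimize the true cost. Two features separate this result from the classical consistency of cross-entropy:
\begin{itemize}
\item \textsc{Signed weights}: the weight of deferral can be negative. The rejector's loss is then unbounded below and need not be convex.
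\item \textsc{Coupling}: that weight depends on the server's label. Replacing the server classifier by the minimizer of its own loss can therefore increase the total loss.
\end{itemize}
The original proof treats the first feature by separate convexity and monotonicity arguments. It avoids the second by minimizing the two losses one after the other.

In this work, we handle both with the same step. Suppose that a softmax gives its largest probability to action $i$, while action $j$ has a larger weight, $u_j>u_i$, with $u_j\ge0$. Move a fraction $t$ of the probability of $i$ to $j$. The weighted cross-entropy falls by at least
\[
u_j\ln(1+t)+u_i\ln(1-t)=(u_j-u_i)\,t+O(t^2),
\]
which is positive for small $t>0$. The sign of $u_i$ plays no role, and a small transfer does not change the server's label. Hence a minimizer almost surely selects actions of largest weight, and these are Bayes optimal.

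\subsection*{Related works}

\paragraph{Consistency of cross-entropy.}
\citet{zhang2004} proves consistency of multi-class losses by showing that optimal scores are ordered like the class probabilities. The idea of comparing two coordinates at a minimizer is already there. The closest argument to ours is due to \citet{mao2023ce}, who bound the excess risk of cross-entropy by moving mass between the predicted label and the best label while keeping the softmax normalizer fixed. We take this perturbation from them. They optimize the amount moved in order to obtain tight bounds. Our observation is that a crude estimate for a small amount is enough, and that it survives both signed weights and coupling.

\paragraph{Learning to Defer (L2D).}
Deferral to a fixed expert \citep{madras2018} extends the reject option of \citet{chow1970}. \citet{mozannar2020} prove consistency of a cross-entropy with nonnegative weights by convexity and first-order conditions. \citet{montreuil2026} prove consistency of a decoupled surrogate through a Kullback--Leibler (KL) decomposition. \citet{liu2026} analyze hinge surrogates for training several classifiers together with a router. These results concern losses other than the one studied here.

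\paragraph{Learning to Help (L2H).}
\citet{wu2024} introduce L2H for binary labels. The multi-class model, its Bayes rule, the surrogate and the consistency theorem are all due to \citet{wu2025}, and theirs is the only earlier proof of the theorem that we know. Appendix~\ref{app:compare} compares our proof with theirs and with the shorter one suggested by the KL approach.

\section{Problem formulation}\label{sec:problem}

Let $X$ be an input, $Y\in[K]=\{1,\dots,K\}$ its label, and $M\in[K]$ the prediction of the fixed client, which may be random. The joint distribution of $(X,Y,M)$ is arbitrary. Write $\eta_i(x)=P(Y=i\mid X=x)$.

A server classifier is a measurable score function $e(x)\in\mathbb{R}^K$, and its label is $k(x)=\arg\max_i e_i(x)$. As in \citet[Sec.~3]{wu2025}, this maximizer is assumed to be unique. A rejector is a measurable score function $r(x)\in\mathbb{R}^2$. Its decision is $d(x)=1$ (\textsc{local}) if $r_1(x)>r_2(x)$, and $d(x)=2$ (\textsc{remote}) otherwise. We usually omit the argument $x$.

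\subsection{Generalized 0-1 loss}

A client error costs $1$, a request costs $c_e\ge0$, and a server error costs a further $c_1\ge0$. The loss and its risk are
\begin{equation}\label{eq:general}
\Lg=\one_{d=1}\,\one_{M\ne Y}+\one_{d=2}\,(c_e+c_1\one_{k\ne Y}),
\qquad \Rg(r,e)=\E[\Lg].
\end{equation}
A pair $(r,e)$ is \emph{Bayes optimal} if it minimizes $\Rg$ among all measurable pairs.

\subsection{Bayes optimal rejector and server classifier}

Give the two decisions of the rejector the weights
\begin{equation}\label{eq:weights}
w_1=P(M=Y\mid X=x),\qquad w_2=1-c_e-c_1+c_1\eta_k .
\end{equation}
Note that $w_1\ge0$, whereas $w_2$ can have either sign. We use the Bayes rule of \citet[Theorem~2.1]{wu2025} in the following form.

\begin{proposition}\label{prop:bayes}
A pair $(r,e)$ is Bayes optimal if, for almost every $x$,
\begin{equation}\label{eq:opt}
\eta_k=\max_i\eta_i\qquad\text{and}\qquad w_d=\max\{w_1,w_2\}.
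\end{equation}
\end{proposition}

Appendix~\ref{app:bayes} contains a direct proof. The two conditions have the same form: the selected action has the largest weight. This is why one argument serves for both stages.

\section{Stage-switching surrogate loss function}\label{sec:surrogate}

Let $p_i=\exp(e_i)/\sum_l\exp(e_l)$ and $q_i=\exp(r_i)/\sum_l\exp(r_l)$. Then $p_k$ is the largest entry of $p$, and $q_d$ is a largest entry of $q$. Every positive probability vector arises in this way, since its logarithms can serve as scores. The surrogate of \citet{wu2025} is $\LS=L_1+L_2$, where
\begin{equation}\label{eq:surrogate}
L_1=-\ln p_Y,\qquad
L_2=-\one_{M=Y}\ln q_1-(1-c_e-c_1+c_1\one_{k=Y})\ln q_2 .
\end{equation}
Its risk is $\RS(r,e)=\E[\LS]$. For a real vector $u$ and a probability vector $\pi$ of the same length, put $H_u(\pi)=-\sum_l u_l\ln\pi_l$. Taking conditional expectations in \eqref{eq:surrogate} gives
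\begin{equation}\label{eq:conditional}
\E[L_1\mid X=x]=H_\eta(p),\qquad \E[L_2\mid X=x]=H_w(q).
\end{equation}
Infinite scores are represented by probability vectors with zero entries. For these we set $\ln0=-\infty$ and $0\ln0=0$. No sum $\infty-\infty$ occurs in \eqref{eq:conditional}, because $\eta\ge0$ and $q$ has at most one zero entry.

\subsection{Descent property of the surrogate loss function}

The only property of $H_u$ that we need is that a wrong choice can be improved by an arbitrarily small change.

\begin{proposition}\label{prop:transfer}
Let every term of $H_u(\pi)$ be finite. Let $\pi_i$ be a largest entry of $\pi$, and let $u_j\ge0$ be a largest entry of $u$. For $0<t<1$, form $\pi^t$ from $\pi$ by moving mass $t\pi_i$ from entry $i$ to entry $j$. If $u_i<u_j$, then $H_u(\pi^t)<H_u(\pi)$ for all sufficiently small $t$.
\end{proposition}

We prove this in Appendix~\ref{app:transfer}. The requirement $u_j\ge0$ holds for both $u=\eta$ and $u=w$, since each has a nonnegative entry.

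\subsection{Consistency of the surrogate loss function}

\citet{wu2025} state their theorem for joint minimizers of $\RS$. In their proof, the two conditional risks are minimized in turn at each $x$, and the rejector's scores may diverge. We establish both versions.

\begin{theorem}[\citealp{wu2025}, Theorem~3.2]\label{thm:main}
Suppose that a measurable pair $(r^*,e^*)$, with probability vectors $q$ and $p$, is a minimizer in either of the following senses.
\begin{itemize}
\item[(a)] \emph{Joint:} $\RS(r^*,e^*)$ is finite and is the minimum of $\RS$ over all measurable pairs.
\item[(b)] \emph{Stagewise:} for almost every $x$, the vector $p$ minimizes $H_\eta$, and $q$ minimizes $H_w$ for the resulting label $k$. The minima may be taken over positive probability vectors or over all probability vectors, and $k$ may index any largest entry of $p$.
\end{itemize}
Then \eqref{eq:opt} holds almost everywhere, and $(r^*,e^*)$ minimizes $\Rg$.
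\end{theorem}

Appendix~\ref{app:main} deduces the theorem from the two propositions. There is no restriction on $K$, on the distribution, or on the size of the costs. In particular, part (b) includes conditional risks that are unbounded below. Part (a) uses two conventions: the server's top score is unique, which \citet{wu2025} assume, and the minimum is finite, which we have made explicit. The joint statement is false without either one (Appendix~\ref{app:examples}).

\section{Conclusion}

The stage-switching surrogate is consistent because a suboptimal decision can always be improved by a small transfer of probability. The estimate for this transfer needs only the largest weight to be nonnegative, and in L2H the client's accuracy guarantees this for the rejector. Since the transfer is small, the same estimate settles joint and stagewise minimization.

\appendix

\section{Comparison with earlier proofs}\label{app:compare}

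\paragraph{Convexity and first-order conditions.}
\citet[Appendices C--E]{wu2025} derive the Bayes rule and then show that $L_2$ is convex or monotone, according to the sign of its deferral coefficient. They quote the minimizer of cross-entropy for the server. For the rejector, they take a limit when $w_2\le0$ and solve the first-order conditions when $w_2>0$. Finally, they compare each solution with the Bayes rule. This yields the stagewise statement. In our proof, Proposition~\ref{prop:transfer} replaces the convexity and monotonicity analysis, the quoted minimizer, and both computations.

\paragraph{KL decomposition.}
That proof can be shortened with Gibbs' inequality and its equality case, as \citet{montreuil2026} do for their surrogate. If $u\ge0$ and $u\ne0$, these give $u/\sum_l u_l$ as the unique minimizer of $H_u$. This settles the server stage quickly, but the rejector still needs separate arguments for $w_2<0$ and for $w=0$. The joint statement needs one more step, from local to global minimality, because replacing $p$ by $\eta$ may change $k$ and raise $\RS$ (see Appendix~\ref{app:examples}). Our proof needs no Gibbs inequality, normalization, or local-to-global step. It does not identify the minimizers, which the theorem does not require.

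Appendices~\ref{app:bayes}--\ref{app:main} contain the whole proof and use no cited result.

\section{Proof of Proposition~\ref{prop:bayes}}\label{app:bayes}

Given $X=x$, the local decision has expected cost $1-w_1$, and the remote decision has expected cost $c_e+c_1(1-\eta_k)=1-w_2$. Hence $\Rg=1-\E[w_d]$. Since $c_1\ge0$,
\[
w_d\le\max\Bigl\{w_1,\;1-c_e-c_1+c_1\max_i\eta_i\Bigr\}.
\]
The right side does not depend on $(r,e)$, and equality holds under \eqref{eq:opt}. \qed

\section{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

Only two entries change: $\pi^t_i=(1-t)\pi_i$ and $\pi^t_j=\pi_j+t\pi_i\ge(1+t)\pi_j$. Since $u_j\ge0$,
\[
H_u(\pi)-H_u(\pi^t)\ \ge\ u_j\ln(1+t)+u_i\ln(1-t)\ =\ (u_j-u_i)\,t+O(t^2),
\]
which is positive for small $t>0$. (If $\pi_j=0$, finiteness forces $u_j=0$, so entry $j$ contributes nothing to either side.) \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

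By Proposition~\ref{prop:bayes}, it suffices to prove \eqref{eq:opt} almost everywhere. Where its first equality fails, we apply Proposition~\ref{prop:transfer} with $(u,\pi,i)=(\eta,p,k)$. Where its second equality fails, we apply it with $(u,\pi,i)=(w,q,d)$.

\paragraph{(a)}
Let $A$ be the set of $x$ at which \eqref{eq:opt} fails. At each $x\in A$, make the one or two transfers just described. For all small $t$:
\begin{itemize}
\item[(i)] $p_k$ remains the unique largest entry of $p$, so $k$ and $w$ are unchanged;
\item[(ii)] $H_\eta(p)+H_w(q)$ strictly decreases;
\item[(iii)] no entry of $p$ or $q$ changes by more than a factor of $2$.
\end{itemize}
Use the first such $t$ in the list $\frac12,\frac14,\frac18,\dots$, which is a measurable choice, and change nothing outside $A$. By (i) and (iii), $\LS$ changes by a bounded amount, so it remains integrable. By \eqref{eq:conditional} and (ii), the new pair has strictly smaller risk $\RS$ unless $P(X\in A)=0$. Minimality therefore gives $P(X\in A)=0$.

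\paragraph{(b)}
Fix an $x$ at which $p$ and $q$ are minimizers. Neither minimum is $+\infty$, since uniform vectors have finite loss. The value $-\infty$ occurs only for $H_w(q)$ with $w_2<0$ and $q=(1,0)$, and then $d=1$ already has the larger weight. At a finite minimum, Proposition~\ref{prop:transfer} applies, so failure of the corresponding equality in \eqref{eq:opt} would contradict minimality. \qed

\section{Necessity of the conventions for joint minimizers}\label{app:examples}

The following examples are not part of the proof. They show that neither convention in Theorem~\ref{thm:main}(a) can be removed. In both, $K=2$ and $M\equiv1$.

\paragraph{Unique top score.}
Take a single input, $\eta=(0.4,0.6)$, $c_e=0$ and $c_1=1$. The Bayes risk is $0.4$, while every pair with $k=1$ has $\Rg=0.6$. If $k=2$, then $w=\eta$. Gibbs' inequality $H_\eta(\pi)\ge H_\eta(\eta)$ then gives $\RS\ge2H_\eta(\eta)>1.34$. If $k=1$, then $p_2\le\frac12$ and $w=(0.4,0.4)$, so
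\[
\RS=-0.4\ln(p_1p_2)-0.2\ln p_2-0.4\ln(q_1q_2)\ \ge\ 1.8\ln2,
\]
with equality exactly at $p=q=(\frac12,\frac12)$. Note that $1.8\ln2<1.25$. If ties were allowed and resolved in favor of label $1$, this pair would be a joint minimizer that is not Bayes optimal. With ties excluded, the infimum is not attained.

\paragraph{Finite minimum.}
Let $P(X=n)=2^{-n}$ for $n\ge1$, and take $\eta=p=(\frac23,\frac13)$ and $c_e=c_1=1$. Then $L_2=-\one_{Y=1}\ln q_1+\one_{Y=2}\ln q_2$. Set $q_2(1)=\frac23$ and $q_2(n)=\exp(-2^n)$ for $n\ge2$. The loss $\LS$ is bounded above and $\RS=-\infty$, so no pair has smaller risk. Yet at $X=1$ this pair defers at expected cost $\frac43$, while the local decision costs $\frac13$.

\end{document}
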